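# Price by Profit: A Short Proof and a Correction of the Cap-and-Penalize Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main guarantee for Cap-and-Penalize (CNP) online allocation without per-step resource constraints [Alaviyar *et al.*, 2025], and determines when that guarantee is true. We assume a convex regularizer with a hard cap, and concave valuations whose marginal values per unit of weight lie in $[L,U]$, with $L$ above the initial marginal cost. One identity between price and profit defines a pricing function and a ratio $\alpha$. We prove that no online algorithm, even a randomized one, beats $\alpha$, and that the posted-price mechanism is $\max\{\alpha,\kappa\}$-competitive, where $\kappa$ is the ratio of the largest to the smallest slot weight. When marginal costs never exceed $L$, our pricing function is the published one. For $U>L$, the published design is $\alpha$-competitive if and only if this cost condition holds and $\kappa\le\alpha$. Neither condition appears in the original statement.

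## 1 Introduction

In CNP-regularized online allocation (CNP-ROA), a supplier serves agents one at a time. Production is free up to a soft cap, carries a convex penalty beyond it, and must stop at a hard cap. [Alaviyar *et al.*, 2025] introduced this model for carbon pricing, together with an explicit posted-price mechanism PPM-Φ. Their main result, Theorems 1 and 2 with the supporting Lemma 1, states that PPM-Φ attains a ratio $\alpha$ defined by two equations and that $\alpha$ is optimal.

Their design distinguishes low and high soft caps. Their analysis is described as combining online primal-dual arguments with a reduction of the lower bound to a boundary value problem for a utilization function. We show that a direct comparison suffices, and that the position of the soft cap plays no role in it.

### 1.1 Main Results, Techniques, and Insights

The following results hold under the assumptions of Section 2.3.

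- **A short proof.** We price so that the best profit available at the current price is $\alpha$ times the profit already earned. Such a pricing function exists, it is $\max\{\alpha,\kappa\}$-competitive, and no algorithm beats $\alpha$ (Theorem 1). When marginal costs are at most $L$, one differentiation recovers the published formulas (Theorem 2).
- **A correction.** The published theorem is false as printed, so we cannot prove its literal statement. For $U>L$, it holds exactly when marginal costs are at most $L$ and $\kappa\le\alpha$ (Proposition 1), and we prove it in all such setups. Theorem 1 supplies the right pricing function for higher costs.
- **A repair for uneven weights.** If the supplier observes the agents' demand limits, a minimum-purchase rule achieves $\max\{\alpha,\,2-1/\kappa\}$ (Proposition 2).

The main simplification is in the lower bound. On a finite sequence of rising values, we stop the first time an algorithm's expected utilization is no larger than a reference level read off the pricing function. Until then it has bought more at low values, and now it holds no more in total, so it cannot be ahead. No differential equation, Gronwall inequality, or regularity of the algorithm is needed. The existence proof is also short: it uses one initial value problem for all cost regimes.

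### 1.2 Related Work

**Online allocation without regularizers.** Rising-price instances come from one-way trading [El-Yaniv *et al.*, 2001] and online knapsack [Chakrabarty *et al.*, 2008]. Stopping when the algorithm first falls behind a reference schedule is the classical adversary against deterministic $k$-search [Lorenz *et al.*, 2009]. We adapt it to expected utilizations under convex costs. Threshold algorithms for concave valuations are analyzed in [Sun *et al.*, 2021].

**Online allocation with regularizers.** The closest earlier argument is that of [Huang and Kim, 2015], which builds on [Blum *et al.*, 2011]. We take three ideas from it: comparing profit with the conjugate of the cost, splitting welfare into utility and profit, and applying Jensen's inequality on rising instances. Its lower bound then forms the pointwise infimum of all solutions of an integral inequality, proves that this infimum is tight and strictly increasing, and inverts it. Our stopping argument replaces those steps.

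With a capacity and bounded values, [Tan *et al.*, 2020] obtains the optimal ratio for strictly convex costs and infinitesimal demands by analyzing two-point boundary value problems. For unit demands, [Tan *et al.*, 2025] uses systems of necessary equations and distinguishes three cost regimes. More recently, [Sang *et al.*, 2026] describes the optimal designs for smooth costs and unbounded values through a singular dynamical system, a setting we do not cover.

The proceedings version of [Alaviyar *et al.*, 2025] omits its proofs, so our comparison is with the method it describes and with the works above. We use none of their lemmas.

## 2 Problem Statement

### 2.1 CNP-ROA: The Model

**Agents and Valuations.** Each time slot $t\in[T]$ has a weight $w_t>0$. We write
$$z(\mathbf x)=\sum_t w_tx^t,\qquad \kappa=\frac{\max_t w_t}{\min_t w_t}.$$
Agent $n$ has an interval $\mathcal T_n$ of slots, a valuation $v_n$, and a feasible set
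$$\mathcal X_n=\Big\{\mathbf x\in[0,d_n]^{\mathcal T_n}:\ \sum_t x^t\le D_n\Big\}.$$
Her allocation $\mathbf x_n\in\mathcal X_n$ is fixed irrevocably when she arrives.

**Regularized Supply.** Let $C=C_{\rm hard}<\infty$. Total weight $y$ costs $R(y)=0$ on $[0,C_{\rm soft}]$ and $R(y)=f(y-C_{\rm soft})$ on $(C_{\rm soft},C]$. Weight above $C$ is forbidden. The social welfare is
$$\sum_n v_n(\mathbf x_n)-R\Big(\sum_n z(\mathbf x_n)\Big).$$

### 2.2 Competitive Ratios

An online algorithm knows $R$, the weights, and the bounds $L,U$ below, but nothing about future agents. It is *$\gamma$-competitive* if $\mathrm{OPT}(I)\le\gamma\,\mathbb E[\mathrm{ALG}(I)]$ on every finite instance $I$. Here OPT is the offline optimal welfare and ALG is the algorithm's welfare.

### 2.3 Assumptions

**Assumption 1** (VALUATIONS). *Each $v_n$ is concave and differentiable, $v_n(\mathbf 0)=0$, and $Lw_t\le\partial v_n/\partial x^t\le Uw_t$, where $0<L\le U$.*

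In particular, $Lz(\mathbf x)\le v_n(\mathbf x)\le Uz(\mathbf x)$.

**Assumption 2** (COSTS). *On $[0,C]$, the function $R$ is convex, continuous and non-decreasing, with $R(0)=0$. Its right derivative $r$ satisfies $r(0)<L$.*

This covers the differentiable penalties of [Alaviyar *et al.*, 2025] as well as piecewise linear ones. The condition $r(0)<L$ is automatic if $C_{\rm soft}>0$. Define
$$g(y)=Ly-R(y),\qquad h(p)=\max_{0\le y\le C}\{py-R(y)\}.$$
The function $h$ is convex, with $h(0)=0<h(L)$, so its slope on $[L,U]$ is at least $h(L)/L$. Hence it is strictly increasing there and has a Lipschitz inverse.

## 3 Tight Guarantees for CNP-ROA

### 3.1 PPM-Φ: How It Works

The mechanism is specified by a supply limit $\rho\le C$ and a continuous marginal price $\Phi$ on $[0,\rho]$. Let $u_{n-1}$ be the weight sold before agent $n$, with $u_0=0$. She chooses $\hat{\mathbf x}_n\in\mathcal X_n$ to maximize her utility
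$$v_n(\mathbf x)-\int_{u_{n-1}}^{u_{n-1}+z(\mathbf x)}\Phi(s)\,ds\qquad\text{subject to } u_{n-1}+z(\mathbf x)\le\rho .$$
She pays the integral, denoted $\pi_n$, and $u_n=u_{n-1}+z(\hat{\mathbf x}_n)$. Ties are broken toward larger weight. Some such convention is necessary, since an agent with $v_n=Lz$ is indifferent at price $L$.

### 3.2 Balanced Design of Φ

After selling weight $u$, the supplier's profit is
$$P(u)=\int_0^u\Phi(s)\,ds-R(u).$$

**Definition 1** (BALANCE). *For $\alpha\ge1$, a continuous function $\Phi:[0,\rho]\to[L,U]$ is* $\alpha$-balanced *if*

- **(B1)** *$P$ is non-decreasing;*
- **(B2)** *$h(\Phi(u))=\max\{h(L),\,\alpha P(u)\}$ for all $u\in[0,\rho]$;*
- **(B3)** *$\alpha P(\rho)=h(U)=U\rho-R(\rho)$.*

A balanced $\Phi$ is non-decreasing and ends at $\Phi(\rho)=U$. If $\beta\in(0,\rho]$ is the first point with $\alpha P(\beta)=h(L)$, then
$$\Phi=L\ \text{ on }[0,\beta],\qquad h(\Phi)=\alpha P\ \text{ on }[\beta,\rho].\tag{1}$$
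Moreover, for every $u\le\rho$,
$$y\mapsto\Phi(u)\,y-R(y)\ \text{ is non-decreasing on }[0,u],\tag{2}$$
because its increments there are at least those of $P$.

**Theorem 1** (MAIN). *Under Assumptions 1–2, there exist $\alpha\ge 1$ and an $\alpha$-balanced $\Phi$. For any such pair:*

*(i) PPM-Φ is $\max\{\alpha,\kappa\}$-competitive.*

*(ii) No online algorithm, deterministic or randomized, has a competitive ratio below $\alpha$.*

*In particular, PPM-Φ is optimal whenever $\kappa\le\alpha$, which includes the case of equal weights.*

### 3.3 Proof of Theorem 1

**Upper bound.** Let $u$ be the final utilization and $p=\Phi(u)$. Let $s_n\ge0$ be agent $n$'s utility and $S=\sum_n s_n$, so that $\mathrm{ALG}=S+P(u)$. We claim that
$$v_n(\mathbf x)-p\,z(\mathbf x)\le s_n\qquad\text{for all }\mathbf x\in\mathcal X_n.\tag{3}$$

If $u=\rho$, then $p=U$ and the left side is at most $0$. Otherwise, agent $n$ could have moved slightly from $\hat{\mathbf x}_n$ toward $\mathbf x$. Concavity and the optimality of her choice give
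$$v_n(\mathbf x)-v_n(\hat{\mathbf x}_n)\le\nabla v_n(\hat{\mathbf x}_n)\cdot(\mathbf x-\hat{\mathbf x}_n)\le\Phi(u_n)\big(z(\mathbf x)-z(\hat{\mathbf x}_n)\big).$$
Since $\Phi(u_n)\le p$ and $\pi_n\le\Phi(u_n)z(\hat{\mathbf x}_n)$, Eq. (3) follows.

Summing (3) over an optimal allocation of total weight $y^*$ gives
$$\mathrm{OPT}\le S+p\,y^*-R(y^*).$$
If $u\ge\beta$, then $py^*-R(y^*)\le h(p)=\alpha P(u)$, and we are done.

If $u<\beta$, then $p=L$ and every agent could have bought more at price $L$. Raising a coordinate slightly would not have lowered her utility. By the tie-breaking rule, $\sum_t\hat x_n^t$ therefore takes its largest feasible value, $\min\{D_n,d_n|\mathcal T_n|\}$. Hence
$$z(\mathbf x)\le\kappa\, z(\hat{\mathbf x}_n)\qquad\text{for all }\mathbf x\in\mathcal X_n,\tag{4}$$
and so $y^*\le\kappa u$. The function $g$ is concave with $g(0)=0$, and on $[0,u]$ it equals the non-decreasing function $P$. Thus
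$$g(y)\le\lambda P(u)\qquad\text{whenever }\lambda\ge1\text{ and }y\le\min\{\lambda u,C\}.\tag{5}$$
Taking $\lambda=\kappa$ gives $\mathrm{OPT}\le S+\kappa P(u)$. This proves (i).

**Lower bound.** Fix $m\ge1$, and put $a_i=i\rho/m$ and $p_i=\Phi(a_i)$. For $i=1,\dots,m$, agent $i$ is available only in slot 1, can absorb weight $C$, and has valuation $p_i z$. Let $I_j$ consist of the first $j$ agents. Then $\mathrm{OPT}(I_j)=h(p_j)$.

Given any online algorithm, let $y_i\in[0,C]$ be the expected weight it allocates to the first $i$ agents, with $y_0=0$. This number is the same in every $I_j$ with $j\ge i$. By Jensen's inequality and summation by parts,
$$\mathbb E[\mathrm{ALG}(I_j)]\le\sum_{i\le j}p_i(y_i-y_{i-1})-R(y_j)=\big[p_jy_j-R(y_j)\big]-\sum_{i<j}(p_{i+1}-p_i)\,y_i.\tag{6}$$

Let $j\ge 1$ be the first index with $y_j\le a_j$, or $j=m$ if there is none. Replace every $y_i$ in (6) by $a_i$. The bracket does not decrease, by (2) if $y_j\le a_j$ and by (B3) if $j=m$. The subtracted sum does not increase, because $y_i>a_i$ for $1\le i<j$. Therefore
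$$\mathbb E[\mathrm{ALG}(I_j)]\le\sum_{i\le j}p_i\frac{\rho}{m}-R(a_j)\le P(a_j)+\frac{(U-L)\rho}{m}\le\frac{h(p_j)}{\alpha}+\frac{(U-L)\rho}{m}.$$
The second step bounds an upper Riemann sum of the monotone function $\Phi$, and the third is (B2). Dividing by $\mathrm{OPT}(I_j)=h(p_j)\ge h(L)>0$ and letting $m\to\infty$ proves (ii).

**Existence.** Define $q:\mathbb R\to[L,U]$ by
$$h(q(x))=\min\{h(U),\max\{h(L),x\}\}.$$
This function is non-decreasing and Lipschitz. For $1\le\alpha\le h(U)/h(L)$, consider
$$V'(u)=q\big(\alpha(V(u)-R(u))\big),\qquad V(0)=0.$$
The right side is bounded, continuous in $(u,V,\alpha)$, and uniformly Lipschitz in $V$. By the Picard–Lindelöf theorem with a parameter [Teschl, 2012, Chapter 2], there is a unique $C^1$ solution on $[0,C]$, and it depends continuously on $\alpha$ in the supremum norm. Set $\Phi=V'$, so that $P=V-R$ and $\Phi=q(\alpha P)$.

Since $L\le\Phi\le U$, we have $h(L)\le\max P\le h(U)$. The intermediate value theorem thus gives an $\alpha$ with $\alpha\max P=h(U)$. Let $\rho$ be any maximizer of $P$, and restrict $\Phi$ to $[0,\rho]$. Then (B2) holds, $\alpha P(\rho)=h(U)$, and $\Phi(\rho)=U$.

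The right derivative of $P$ is $\Phi-r$. Suppose it is negative at some $a<\rho$, and let $b$ minimize $P$ on $[a,\rho]$. Then $P(b)<P(a)\le P(\rho)$, so $b<\rho$ and
$$\Phi(b)\le\Phi(a)<r(a)\le r(b).$$
Thus $P$ decreases just after $b$, a contradiction. Hence $r\le\Phi\le U$ on $[0,\rho)$, which gives (B1).

Finally, if $\rho<C$, the maximality of $P(\rho)$ gives $r(\rho)\ge\Phi(\rho)=U$. So $\rho$ maximizes $Uy-R(y)$, which completes (B3). ∎

### 3.4 Case Study: The Published Design ($r\le L$)

Let
$$F(u|\alpha)=-\frac{\alpha}{C}\int_0^u e^{-\alpha s/C}\,r(s)\,ds .$$
The design of [Alaviyar *et al.*, 2025] takes $\rho=C$ and a solution $(\alpha,\beta)\in[1,\infty)\times[0,C]$ of
$$Ue^{-\alpha}=Le^{-\alpha\beta/C}+F(C|\alpha)-F(\beta|\alpha),\qquad \alpha\,g(\beta)=g(C).\tag{7}$$
It then sets
$$\Phi(u)=\begin{cases}L,&u\le\beta,\\ e^{\alpha u/C}\big(Le^{-\alpha\beta/C}+F(u|\alpha)-F(\beta|\alpha)\big),&u\ge\beta.\end{cases}\tag{8}$$

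Because $F$ vanishes on $[0,C_{\rm soft}]$, Eq. (8) contains both their Low-Soft-Cap and High-Soft-Cap formulas. We read their $f'(s)$ as the marginal cost $r(s)=f'(s-C_{\rm soft})$. We also allow $\beta<C_{\rm soft}$, as their High-Soft-Cap case requires.

**Theorem 2** (CLOSED FORM). *Under Assumptions 1–2, suppose $r\le L$ on $[0,C)$. Then (7) has a solution, $\alpha$ is unique, and $\beta$ is unique if $U>L$. For every solution, the function (8) is $\alpha$-balanced. Hence no online algorithm beats $\alpha$, and the published mechanism attains $\alpha$ if $\kappa\le\alpha$.*

*Proof.* Here $h(p)=pC-R(C)$ for $p\ge L$. On $[\beta,C]$, formula (8) is the absolutely continuous solution of
$$C\,\Phi'=\alpha(\Phi-r),\qquad\Phi(\beta)=L,\tag{9}$$
where derivatives are taken from the right. The two equations in (7) say that $\Phi(C)=U$ and $\alpha P(\beta)=h(L)$.

Take any solution of (7). Bounding $r$ by $L$ in (8) gives $\Phi\ge L\ge r$, so $P$ and $\Phi$ are non-decreasing. By (9), the functions $h(\Phi)$ and $\alpha P$ have the same derivative on $[\beta,C]$, and they agree at $\beta$. This gives (B1)–(B3).

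For existence, note that the function $P$ constructed in Section 3.3 has $P'=\Phi-r\ge0$, so we may take $\rho=C$ there. Differentiating (1) gives (9), and (7) follows.

By Theorem 1, any $\alpha$ solving (7) is the optimal ratio of the single-slot problem, so it is unique. If $U>L$, then $P(C)<h(U)$, so $\alpha>1$. The concave non-decreasing function $g$ takes the value $g(C)/\alpha<g(C)$ only once, so $\beta$ is unique. ∎

**Remark 1** (CONNECTION TO EXISTING RESULTS). *If $C_{\rm soft}=C$, then (7) gives $\beta=C/\alpha$ and $\alpha=1+\ln(U/L)$, the online knapsack ratio of [Chakrabarty et al., 2008].*

## 4 Extensions to Uneven Weights and High Costs

This section is not needed for Theorems 1 and 2. It shows that their conditions are necessary, and improves the mechanism when $\kappa>\alpha$.

### 4.1 Where the Published Guarantee Fails

Take $C_{\rm soft}=C=100$, $L=1$ and $U=e$, so that $\alpha=2$ and $\beta=50$. Let $\mathbf w=(1,10)$, and let a single agent have $d=D=1$ and $v(\mathbf x)=2x^1+10x^2$. Her utility at price $1$ is $x^1$, so she chooses $(1,0)$. The welfare is $2$, while the optimum is $10$. This instance meets all the assumptions of [Alaviyar *et al.*, 2025], yet its ratio is $5>\alpha$.

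**Proposition 1** (NECESSITY). *Suppose Assumptions 1–2 hold and $U>L$.*

*(i) If $\Phi$ is $\alpha$-balanced, the competitive ratio of PPM-Φ is exactly $\max\{\alpha,\kappa\}$.*

*(ii) If $r(s)>L$ for some $s<C$, then for no solution of (7) is the design (8) $\alpha$-competitive.*

*Thus the published design is $\alpha$-competitive if and only if $r\le L$ and $\kappa\le\alpha$.*

*Proof.* (i) By Theorem 1, it suffices to show that the ratio is at least $\kappa$. Let $t$ be a lightest slot, and choose $0<\eta\le U-L$ and $0<\delta<\beta/w_{\max}$. Consider one agent, available in all slots, with $d=D=\delta$ and $v(\mathbf x)=Lz(\mathbf x)+\eta w_tx^t$. She buys $\delta$ units in slot $t$, so
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge\frac{g(w_{\max}\delta)}{g(w_{\min}\delta)+\eta w_{\min}\delta}.$$
Since $g(y)/y\to L-r(0)>0$ as $y\to0$, the right side tends to $\kappa$ as $\delta\to0$ and then $\eta\to0$.

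(ii) Now $g(C)<h(L)$, while (9) and $\Phi(C)=U$ still hold. We first show that $\Phi\ge L$. Otherwise $\Phi$ has its minimum at some $b\in(\beta,C)$, and its right derivative is negative at some $a\in[\beta,b)$. Then $\Phi(b)\le\Phi(a)<r(a)\le r(b)$, so $\Phi$ decreases just after $b$, a contradiction.

A lone agent with $v=Lz$ who can absorb weight $C$ therefore buys the largest $\beta'\ge\beta$ such that $\Phi=L$ on $[0,\beta']$. By (9), $r=L$ on $[\beta,\beta')$. Hence
$$\mathrm{ALG}=g(\beta')=g(\beta)=\frac{g(C)}{\alpha}<\frac{h(L)}{\alpha}=\frac{\mathrm{OPT}}{\alpha}.\qquad∎$$

For an instance of (ii), take $C_{\rm soft}=1$, $C=2$, $f(y)=3y/2$, $L=1$ and $U=3/2+e(e^{3/4}-3/2)$. Then $(\alpha,\beta)=(2,1/4)$ solves (7), but the lone agent yields welfare $1/4$ against an optimum of $1$.

### 4.2 A Modified PPM-Φ

Let $\gamma=2-1/\kappa$ and $Z_n=\max_{\mathbf x\in\mathcal X_n}z(\mathbf x)$. We keep a balanced $\Phi$, but require agent $n$ to buy weight at least
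$$\ell_n=\min\{Z_n/\gamma,\ \beta-u_{n-1}\}.$$
Her menu still does not depend on $v_n$.

**Proposition 2** (MINIMUM PURCHASE). *Under Assumptions 1–2, suppose $\Phi$ is $\alpha$-balanced and the supplier observes each $\mathcal X_n$ on arrival. Then the modified mechanism gives every agent non-negative utility and is $\max\{\alpha,\,2-1/\kappa\}$-competitive.*

*Proof.* Let $\bar{\mathbf x}$ and $\bar s_n\ge 0$ be agent $n$'s choice and utility in the same state without the requirement. We claim that $s_n\ge\bar s_n/\gamma$. This is clear if $z(\bar{\mathbf x})\ge\ell_n$.

Otherwise, $\bar{\mathbf x}$ leaves the utilization below $\beta$, so $z(\bar{\mathbf x})\ge Z_n/\kappa$ as in (4). Mix $\bar{\mathbf x}$ with an allocation of weight $Z_n$ to reach weight $\ell_n$. The coefficient of $\bar{\mathbf x}$ in this mixture is
$$\frac{Z_n-\ell_n}{Z_n-z(\bar{\mathbf x})}\ge\frac{1-1/\gamma}{1-1/\kappa}=\frac1\gamma .$$
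The mixture is priced at $L$ per unit, and $v_n-Lz$ is concave and non-negative. The claim follows.

The requirement never lowers the weight an agent buys, so the proof of (3) applies to $\bar{\mathbf x}$ and $\bar s_n$. It gives $\mathrm{OPT}\le\gamma S+py^*-R(y^*)$. If $u\ge\beta$, then $py^*-R(y^*)\le\alpha P(u)$ as before. If $u<\beta$, every agent bought at least $Z_n/\gamma$. Then $y^*\le\gamma u$, and (5) gives $py^*-R(y^*)\le\gamma P(u)$. ∎

Since $2-1/\kappa<\kappa$ for $\kappa>1$, the unmodified balanced mechanism is not optimal among online algorithms when $U>L$ and $\kappa>\alpha$.

## 5 Conclusion and Future Work

Under Assumptions 1–2, one balance identity yields both bounds for CNP-ROA without per-step constraints. The ratio $\alpha$ is a lower bound for all weights. Posted prices attain it when $\kappa\le\alpha$, and a minimum purchase attains it when $2-1/\kappa\le\alpha$ and demand limits are observed. In particular, $\alpha$ is the optimal ratio of online algorithms for all weights once $\alpha\ge2$.

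We have not determined the optimal ratio when $\alpha<2-1/\kappa$, beyond placing it between these two numbers. We also have not examined the extension to per-step resource constraints in [Alaviyar *et al.*, 2025].
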